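# The Price of State Feedback in a Stackelberg Game of Backward Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the equilibrium of the linear-quadratic (LQ) Stackelberg game of backward stochastic differential equations (BSDEs) can be generated from the history of the state by one rule that serves for all terminal values. The coefficients are deterministic and the controls are unconstrained. The follower always has such a rule. For the leader, we define the price of state feedback as the best worst-case ratio to his equilibrium cost over all nonanticipative rules, linear or not. We give an upper bound for the price and show that it is exact for a class of two-stage games, even when finitely many linear statistics of the terminal value are disclosed. In one two-dimensional game with constant coefficients, the price is $(4/3+o(1))T/\log T$ as the horizon $T$ grows. Under a nondegeneracy condition and the solvability of a Riccati system, which is automatic for scalar states, the price is one exactly when an explicit matrix function vanishes. For constant coefficients, control matrices of full row rank and positive definite weights, it is one exactly when the generator does not depend on $z$. The results are applied to a consumption problem with two agents.

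## 1 Introduction

In a Stackelberg game, the leader commits to a control and the follower responds optimally. The equilibrium is first found as a pair of processes, and much of the LQ theory is devoted to rewriting these processes as feedbacks. One attraction of a feedback is that the same rule can serve for all boundary data.

For forward systems, Simaan and Cruz [1] treated the deterministic LQ game by Riccati equations. Yong [2] represented the open-loop equilibrium of the stochastic game as a feedback of an enlarged state. Such equilibria are generally time-inconsistent, and time-consistent alternatives were developed by Wang et al. [3] and Lü et al. [4]. The obstruction studied here is different, since our leader has both commitment and unlimited memory.

For a BSDE [5], the datum is a random terminal value $\xi$ and the state is a pair $(y,z)$. Lim and Zhou [6] solved the backward LQ control problem and observed that the optimal control is a feedback of the whole history of the state. Random coefficients and indefinite weights were treated by Sun and Wang [7] and Sun et al. [8].

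Zheng and Shi [9] studied the Stackelberg game of BSDEs. Their Theorem 4.4 gives a feedback representation for the leader when two Riccati equations are solvable. They examine this solvability when the coefficient $C$ of $z$ in the generator vanishes. Besides the physical state, their representation uses a backward adjoint process and an offset computed from a BSDE containing $\xi$. Mean-field, partial-information and constrained versions appear in [10, 11, 12]. To our knowledge, it has not been determined whether the dependence on $\xi$ can be removed, or what removing it costs.

We measure this cost by a competitive ratio, as Goel and Hassibi [13] and Sabag et al. [14] do for forward systems with unknown disturbances. In those works the controller observes an exogenous input. Here it observes $(y,z)$, which for fixed $\xi$ depends on its own future actions. Our lower bounds start by testing a rule on inputs with zero past, as in the easy half of the Nehari and Arveson distance formulas [14, 15]. We must then also control how the leader's later actions change the terminal value, and hence the benchmark.

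Let $\rho_m$ be the best ratio when $m$ linear statistics of $\xi$ are disclosed. Our contributions are as follows.

1. We bound $\rho_m$ by a minimax eigenvalue. The bound is exact when the leader has no running cost on $y$ and stops acting before his cost on $z$ begins (Theorem 3.1). There are scalar games with arbitrarily large price in which no feedback, with any finite number of statistics, has a better ratio than doing nothing (Theorem 3.2).
2. In a fixed two-dimensional game with constant coefficients, $\rho_0\sim 4T/(3\log T)$ (Theorem 3.3).
3. Under the nondegeneracy condition (L3) and the Riccati condition (L4), $\rho_0=1$ if and only if a matrix function $\Delta$ vanishes (Theorem 4.1). For scalar states (L4) always holds, and scalar games with constant coefficients are classified completely (Theorem 4.2).
4. If $C=0$, then $\rho_0=1$ in every dimension. The converse holds for constant coefficients, control matrices of full row rank and positive definite weights (Theorem 4.3). No Riccati condition is needed for this.
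5. The consumption example of [9] has price one. A penalty on the portfolio can make the price exceed one, and a two-stage version has an explicit price that can grow exponentially in $T$ (Section 5).

Section 2 formulates the problem. Section 3 contains the general bound and the two examples, and Section 4 studies when the price is one. Section 5 gives the financial application, and Section 6 concludes.

## 2 Problem Formulation

Let $W$ be a one-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$, and fix $T>0$. We write $\mathbb H^n$ for the space of progressively measurable, square integrable, $\mathbb R^n$-valued processes on $[0,T]$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a process or a random variable. Equalities of processes hold $dt\otimes d\mathbb P$-a.e., and $K$ denotes a positive constant that may change from line to line.

For $\xi\in L^2(\mathcal F_T;\mathbb R^n)$, the state equation is

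$$-dy=(Ay+B_1u_1+B_2u_2+Cz)\,dt-z\,dW,\qquad y(T)=\xi. \tag{2.1}$$

The follower chooses $u_1\in\mathbb H^d$ and the leader chooses $u_2\in\mathbb H^d$. Their costs are

$$J_i=\langle G_iy(0),y(0)\rangle+\mathbb E\int_0^T\big[\langle Q_iy,y\rangle+\langle S_iz,z\rangle+\langle R_iu_i,u_i\rangle\big]dt,\qquad i=1,2. \tag{2.2}$$

The following assumptions hold throughout.

**(L1)** $A,B_i,C,Q_i,S_i,R_i$ are bounded, measurable, deterministic matrix functions.

**(L2)** The weights are symmetric, $G_i,Q_i,S_i\ge0$, and $R_i$ is uniformly positive definite.

Put $N_i=B_iR_i^{-1}B_i^\top$, $u=u_2$ and $J=J_2$. The follower's best response is $u_1=-R_1^{-1}B_1^\top x$, where

$$\begin{cases}
dy=(-Ay+N_1x-B_2u-Cz)\,dt+z\,dW,\\
dx=(A^\top x+Q_1y)\,dt+(C^\top x+S_1z)\,dW,\qquad x(0)=G_1y(0),
\end{cases} \tag{2.3}$$

and $y(T)=\xi$. See [9, Theorem 4.1] or Lemma 3.1 below. The equation for $x$ does not contain $\xi$, so the follower's control is one fixed functional of the history of $(y,z)$.

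We also read (2.3) forward. A *play* is a triple $\tau=(y_0,z,u)\in\mathbb R^n\times\mathbb H^n\times\mathbb H^d$. Through (2.3) and $y(0)=y_0$, it determines $(y,x)$, a terminal value $\xi(\tau)=y(T)$ and a cost $J(\tau)$. The leader's equilibrium cost is

$$V(\xi)=\min\{J(\tau):\xi(\tau)=\xi\}.$$

A play attaining this minimum is called *optimal*.

**Definition 2.1.** A *feedback with $m$ statistics* consists of a bounded linear map $\ell:L^2(\mathcal F_T;\mathbb R^n)\to\mathbb R^m$ and a map $\Phi:\mathbb R^m\times\mathbb R^n\times\mathbb H^n\to\mathbb H^d$ with the following properties.

(i) For every stopping time $\sigma\le T$, if $z=z'$ on $[0,\sigma]$, then $\Phi(a,y_0,z)=\Phi(a,y_0,z')$ on $[0,\sigma]$.

(ii) Every $\xi$ is the terminal value of at least one *outcome*, that is, of a play $\tau$ with $u=\Phi(\ell(\xi(\tau)),y_0,z)$.

Its *ratio* is the least $\rho\ge1$ such that $J(\tau)\le\rho V(\xi(\tau))$ for all outcomes, or $\infty$ if there is none. The infimum of these ratios is $\rho_m$. We call $\rho_0$ the *price of state feedback*, and write $\Phi(y_0,z)$ when $m=0$.

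**Remark 2.1.** Property (i) is the usual nonanticipativity of stochastic games [16]. The leader may observe $W$, and $\Phi$ need not be linear or continuous. He can recover the past of $y,x,u_1$ from (2.3), so Lipschitz rules that use these histories are included. As in [9], the follower responds to the control process that the rule produces. If the closed-loop equation has several solutions, all of them count in the ratio. Otherwise the choice of a solution could itself disclose $\xi$.

## 3 The general problem

### 3.1 Optimization for the follower

The next lemma is standard, compare [6, 7]. We need it with additional forcing terms.

**Lemma 3.1.** *Let $0<t\le T$, $\xi\in L^2(\mathcal F_t;\mathbb R^n)$, $x_0\in\mathbb R^n$ and $f,g,g'\in\mathbb H^n$. The system*

$$\begin{cases}
dy=(-Ay+N_1x-Cz+f)\,ds+z\,dW,& y(t)=\xi,\\
dx=(A^\top x+Q_1y+g)\,ds+(C^\top x+S_1z+g')\,dW,& x(0)=G_1y(0)+x_0,
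\end{cases}$$

*has a unique square integrable solution on $[0,t]$. It satisfies*

$$\sup_{s\le t}\big(\|y(s)\|+\|x(s)\|\big)+\|z\|\le K\big(\|\xi\|+|x_0|+\|f\|+\|g\|+\|g'\|\big),$$

*where $K$ depends only on $T$ and the bounds in (L1) and (L2).*

*Proof.* Consider (2.1) on $[0,t]$ with $B_2u_2$ replaced by $-f$, and minimize

$$\tfrac12J_1+\langle x_0,y(0)\rangle+\mathbb E\int_0^t\big[\langle g,y\rangle+\langle g',z\rangle\big]ds$$

over $u_1$. This continuous quadratic functional is uniformly convex. By Itô's formula its gradient is $R_1u_1+B_1^\top x$, with $x$ given by the second equation. Solutions of the system therefore correspond to its unique minimizer. Comparison with $u_1=0$ bounds the minimizer by the data, and the usual BSDE and SDE estimates give the rest. ∎

In particular, $\tau\mapsto(\xi(\tau),u)$ is a linear isomorphism. Let $\mathcal N$ be the space of *null plays*, those with $\xi(\tau)=0$. Each $v\in\mathbb H^d$ is the control of exactly one null play $\nu$, and

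$$K^{-1}\|v\|^2\le J(\nu)\le K\|v\|^2. \tag{3.1}$$

Hence each $\xi$ has a unique optimal play, which depends linearly and boundedly on $\xi$.

### 3.2 Optimization for the leader

For any play, Lemma 3.1 gives a unique solution $(p,k,q)$ of

$$\begin{cases}
dp=(-Ap+N_1q-Ck)\,dt+k\,dW,\\
dq=(A^\top q+Q_2y+Q_1p)\,dt+(C^\top q+S_2z+S_1k)\,dW,\\
p(T)=0,\qquad q(0)=G_2y_0+G_1p(0).
\end{cases} \tag{3.2}$$

We call $e=R_2u+B_2^\top q$ the *residual* of the play.

**Lemma 3.2.** *A play is optimal if and only if $e=0$. Every play satisfies $J(\tau)-V(\xi(\tau))\ge K^{-1}\|e\|^2$.*

*Proof.* Let $\nu$ be the null play with control $v$ and states $(\tilde y,\tilde z,\tilde x)$. Itô's formula for $\langle q,\tilde y\rangle-\langle p,\tilde x\rangle$ gives

$$\langle G_2y_0,\tilde y(0)\rangle+\mathbb E\int_0^T\big[\langle Q_2y,\tilde y\rangle+\langle S_2z,\tilde z\rangle\big]dt=\mathbb E\int_0^T\langle B_2^\top q,v\rangle dt.$$

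Thus $J(\tau+\nu)=J(\tau)+2\mathbb E\int_0^T\langle e,v\rangle dt+J(\nu)$. If $e=0$, the play is optimal. Taking $v=-e/K$ and using (3.1) gives the inequality, and hence the converse. ∎

**Lemma 3.3.** *If a feedback has finite ratio and $z=0$ on $[0,\sigma]$, then $\Phi(0,0,z)=0$ on $[0,\sigma]$.*

*Proof.* An outcome with $\xi=0$ has zero cost, because $V(0)=0$. Its control vanishes, so it is the zero play. Hence $\Phi(0,0,0)=0$, and Definition 2.1(i) applies. ∎

Split the leader's cost as $J(\tau)=J^\circ(\tau)+\|D\tau\|^2$, where

$$J^\circ(\tau)=\langle G_2y_0,y_0\rangle+\mathbb E\int_0^T\langle R_2u,u\rangle dt,\qquad D\tau=(Q_2^{1/2}y,\ S_2^{1/2}z).$$

With $\mathcal N'$ ranging over closed subspaces of $\mathcal N$, define

$$\lambda_{m+1}=\inf_{\operatorname{codim}\mathcal N'\le m}\ \sup_{0\ne\nu\in\mathcal N'}\frac{\|D\nu\|^2}{J^\circ(\nu)}.$$

These numbers are finite by (3.1).

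**Theorem 3.1.** *For every $m\ge0$ there is a linear feedback with $m$ statistics, with exactly one outcome for each $\xi$, whose ratio is at most $1+\lambda_{m+1}$. If, for some $t_0\in(0,T)$,*

$$Q_2=0,\qquad S_2=0\ \text{on }[0,t_0],\qquad B_2=0\ \text{on }(t_0,T], \tag{3.3}$$

*then $\rho_m=1+\lambda_{m+1}$.*

*Proof. Upper bound.* For the cost $J^\circ$, the solution of (3.2) depends on the play only through $y_0$. By Lemma 3.2, there is a linear map $\Phi^\circ$ such that a play is $J^\circ$-optimal exactly when $u=\Phi^\circ(y_0)$. Let $\tau^\circ(\xi)$ be the $J^\circ$-optimal play for $\xi$.

Equip $\mathcal N$ with the inner product of $J^\circ$ and put $\lambda=\lambda_{m+1}$. Let $\mathcal S$ be the spectral subspace of $D^*D$ on $\mathcal N$ for $(\lambda,\infty)$. By the minimax principle, $\dim\mathcal S\le m$. The spaces $\mathcal S$ and $\mathcal S^\perp$ are orthogonal for both $J^\circ$ and $J$.

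Take as statistic the element $\nu=(y_0^\nu,z^\nu,u^\nu)\in\mathcal S$ that minimizes $J(\tau^\circ(\xi)+\nu)$. It is a bounded linear function of $\xi$. Use the rule

$$u=\Phi^\circ(y_0-y_0^\nu)+u^\nu.$$

Its only outcome for $\xi$ is $\tau=\tau^\circ(\xi)+\nu$. This play is $J$-orthogonal to $\mathcal S$ and $J^\circ$-orthogonal to $\mathcal S^\perp$. So for $\nu_1\in\mathcal S$ and $\nu_2\in\mathcal S^\perp$,

$$J(\tau+\nu_1+\nu_2)\ge J(\tau+\nu_2)=J^\circ(\tau)+J^\circ(\nu_2)+\|D\tau+D\nu_2\|^2.$$

Since $\|D\nu_2\|^2\le\lambda J^\circ(\nu_2)$, the triangle and Cauchy–Schwarz inequalities give

$$\|D\tau\|^2\le(1+\lambda)\big[J^\circ(\nu_2)+\|D\tau+D\nu_2\|^2\big].$$

Therefore $J(\tau)\le(1+\lambda)V(\xi)$.

*Lower bound.* Assume (3.3), and let $(\ell,\Phi)$ have finite ratio $\rho$. For $\nu\in\mathcal N$ put $\tau_\nu=(0,z^\nu\mathbf 1_{(t_0,T]},0)$. Then $D\tau_\nu=D\nu$, and

$$\mathcal N'=\{\nu\in\mathcal N:\ell(\xi(\tau_\nu))=0\}$$

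is closed and has codimension at most $m$.

Let $0\ne\nu\in\mathcal N'$, $z=z^\nu\mathbf 1_{(t_0,T]}$ and $u=\Phi(0,0,z)$. Lemma 3.3 gives $u=0$ on $[0,t_0]$, so $B_2u=0$ everywhere. The play $(0,z,u)$ therefore has terminal value $\xi(\tau_\nu)$, and it is an outcome. Its cost is at least $\|D\nu\|^2$, whereas

$$V(\xi(\tau_\nu))\le\min_{c\in\mathbb R}J(\tau_\nu-c\nu)=\min_c\big[c^2J^\circ(\nu)+(1-c)^2\|D\nu\|^2\big]=\frac{J^\circ(\nu)\|D\nu\|^2}{J^\circ(\nu)+\|D\nu\|^2}.$$

Thus $\rho\ge1+\|D\nu\|^2/J^\circ(\nu)$. Taking the supremum over $\mathcal N'$ finishes the proof. ∎

### 3.3 Two games with unbounded price

Let $M(t)=\exp(W(t)-t)$, so that $dM=-\frac12M\,dt+M\,dW$ and $\mathbb EM(t)^2=1$. Both examples use a scalar block on an interval $[t_0,T]$, with $A=-\frac12$, $C=N_1=1$ and $B_2=Q_1=S_1=0$. Substitution shows that the differential equations (2.3) for this block, with zero terminal value, are solved by

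$$x(t)=x(t_0)M(t)/M(t_0),\qquad y(t)=z(t)=-(T-t)x(t). \tag{3.4}$$

**Theorem 3.2.** *For every $\lambda>0$ there is a scalar game with piecewise constant coefficients such that $\rho_m=1+\lambda$ for all $m$. The rule $u=0$ attains this ratio.*

*Proof.* Take $T=2$, $G_1=R_1=R_2=1$, $G_2=Q_1=Q_2=0$, and the following coefficients.

| Interval | $A$ | $C$ | $B_1$ | $B_2$ | $S_1$ | $S_2$ |
|---|---|---|---|---|---|---|
| $[0,1]$ | $0$ | $0$ | $0$ | $1$ | $1$ | $0$ |
| $(1,2]$ | $-1/2$ | $1$ | $1$ | $0$ | $0$ | $12\lambda$ |

For the null play $\nu$ with control $v$, equation (2.3) gives $x(1)-y(1)=\int_0^1v\,dt$, and (3.4) gives $y(1)=-x(1)$. Hence

$$\|D\nu\|^2=4\lambda\,\mathbb Ex(1)^2=\lambda\,\mathbb E\Big(\int_0^1v\,dt\Big)^2\le\lambda\|v\|^2=\lambda J^\circ(\nu).$$

The controls $v=\chi\mathbf 1_{(\varepsilon,1]}$ with $\chi\in L^2(\mathcal F_\varepsilon)$ form an infinite-dimensional space on which $\|D\nu\|^2=(1-\varepsilon)\lambda J^\circ(\nu)$. So $\lambda_{m+1}=\lambda$ for all $m$. Theorem 3.1 applies, and $\Phi^\circ=0$ because $G_2=0$. ∎

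In the next game the leader can act at all times. Theorem 3.1 then gives only a bound of order $T$, and a rule that uses $z$ does better.

**Theorem 3.3.** *Let $n=2$, $d=1$, $R_1=R_2=1$, $Q_1=Q_2=S_1=G_2=0$, and*

$$A=\begin{pmatrix}-1&0\\0&-\frac12\end{pmatrix},\quad C=S_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad B_1=\begin{pmatrix}0\\1\end{pmatrix},\quad B_2=\begin{pmatrix}1\\0\end{pmatrix},\quad G_1=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

*Then*

$$\rho_0=\Big(\frac43+o(1)\Big)\frac{T}{\log T}\qquad\text{as }T\to\infty.$$

*Proof. Step 1: the value.* Let $w$ be the second component of $z$, so that $J=\|u\|^2+\|w\|^2$. Put

$$L(u)=\mathbb E\int_0^T\mathrm e^{-t}u(t)\,dt,\qquad h(t)=\frac{T-t}{1+T}M(t),\qquad H=\|h\|^2=\frac{T^3}{3(1+T)^2}.$$

In the null play with control $v$ we have $y^{(1)}(0)=L(v)$. The second component is given by (3.4), and $x^{(2)}(0)=y^{(1)}(0)+y^{(2)}(0)$. Thus $x^{(2)}(0)=L(v)/(1+T)$ and $w=-L(v)h$.

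For a given $\xi$, let $w^0$ be the value of $w$ when $u=0$. Then $w=w^0-L(u)h$ for every control $u$, and

$$V(\xi)=\min_{c\in\mathbb R}\big[\kappa c^2+\|w^0-ch\|^2\big],\qquad \kappa=\frac2{1-\mathrm e^{-2T}}. \tag{3.5}$$

For $T\ge1$ we have $2\le\kappa\le3$.

*Step 2: a stopping time.* For $b>0$, let $\sigma_b$ be the first time that $W$ reaches $b$. Put $\sigma=\sigma_b\wedge T$, $h_b=h\mathbf 1_{[0,\sigma]}$ and $H_b=\|h_b\|^2$. Under $d\mathbb Q=M(T)^2d\mathbb P$, the process $W(t)-2t$ is a Brownian motion on $[0,T]$. Hence

$$H_b=\int_0^T\Big(\frac{T-t}{1+T}\Big)^2\mathbb Q(\sigma>t)\,dt\le\mathbb E^{\mathbb Q}\sigma=\tfrac12\mathbb E^{\mathbb Q}W(\sigma)\le\frac b2.$$

Suppose that $b\to\infty$ and $b=o(T)$. For each $\varepsilon\in(0,1)$, the maximal inequality gives $\mathbb Q(\sigma>(1-\varepsilon)b/2)\to1$. Therefore $H_b\sim b/2$.

*Step 3: lower bound.* Given a feedback of finite ratio, consider its outcome with $y_0=0$, $z^{(1)}=0$ and $w=h-h_b$. By Lemma 3.3, $u=0$ on $[0,\sigma]$. Since $\mathbb E\,\mathrm e^{-2\sigma_b}=\mathrm e^{-2b}$,

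$$L(u)^2\le\|u\|^2\,\mathbb E\int_\sigma^T\mathrm e^{-2t}dt\le\tfrac12\mathrm e^{-2b}\|u\|^2.$$

Choose $c=1+L(u)$ in (3.5), so that $w^0-ch=-h_b$. This gives

$$V\le6+\frac b2+3\mathrm e^{-2b}\|u\|^2,\qquad J\ge H-\frac b2+\|u\|^2.$$

Whatever $u$ is after $\sigma$, the ratio is thus at least

$$\min\Big\{\frac{H-b/2}{6+b/2},\ \frac{\mathrm e^{2b}}3\Big\}.$$

For $b=\frac12\log T$ this equals $(4/3+o(1))T/\log T$.

*Step 4: upper bound.* Use the rule $u(t)=\mathrm e^th_b(t)w(t)$. Its gain lies in $[0,\mathrm e^b]$, because $\mathrm e^tM(t)=\mathrm e^{W(t)}$. The closed-loop equation is

$$w=w^0-\langle h_b,w\rangle h,$$

with the inner product of $\mathbb H^1$. It has a unique solution, since $1+\langle h_b,h\rangle=1+H_b>0$.

Let $c$ attain the minimum in (3.5) and put $r=w^0-ch$, so that $V=\kappa c^2+\|r\|^2$. The solution is $w=r+ah$, where

$$a=\frac{c-\langle h_b,r\rangle}{1+H_b},\qquad a^2\le\frac{(\kappa^{-1}+H_b)V}{(1+H_b)^2}\le\frac V{H_b}.$$

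Consequently,

$$\|w\|\le\big(1+\sqrt{H/H_b}\big)\sqrt V,\qquad \|u\|\le\mathrm e^b\big(\|r\|+|a|\sqrt{H_b}\big)\le2\mathrm e^b\sqrt V.$$

The ratio is at most $(1+\sqrt{H/H_b})^2+4\mathrm e^{2b}$. For $b=\frac12\log T-\log\log T$, this again equals $(4/3+o(1))T/\log T$. ∎

## 4 Games with price one

### 4.1 A Riccati system and its defect

The decoupling in [9] expresses both backward variables through the forward ones. Since $y$ is observed, we instead try to express only $p$ through $(x,q,y)$. This leads to three $n\times n$ matrix equations:

$$\begin{cases}
\dot\Sigma_1+\hat A\Sigma_1+\Sigma_1A^\top+C\Lambda\Sigma_1C^\top+\Sigma_3N_1=0,\\
\dot\Sigma_2+\hat A\Sigma_2+\Sigma_2A^\top+C\Lambda\Sigma_2C^\top+\Sigma_3N_2+N_1=0,\\
\dot\Sigma_3+\hat A\Sigma_3-\Sigma_3A+\Sigma_1Q_1+\Sigma_2Q_2=0,\\
\Sigma_1(T)=\Sigma_2(T)=\Sigma_3(T)=0.
\end{cases} \tag{4.1}$$

Here $\hat A=A-\Sigma_2Q_1$ and $\Lambda=(I+\Sigma_2S_1)^{-1}$. A solution is required to be absolutely continuous, with $\Lambda$ bounded. One always exists near $T$. Its *defect* is

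$$\Delta=\Sigma_3C-C\Lambda(\Sigma_1S_1+\Sigma_2S_2+\Sigma_3). \tag{4.2}$$

We change variables from $(p,k)$ to $(\psi,\zeta)$ by

$$\begin{cases}
p=\psi-\Sigma_1x-\Sigma_2q-\Sigma_3y,\\
k=\Lambda\big[\zeta-\Sigma_1C^\top x-\Sigma_2C^\top q-(\Sigma_1S_1+\Sigma_2S_2+\Sigma_3)z\big].
\end{cases} \tag{4.3}$$

**Lemma 4.1.** *On an interval where (4.1) is solved, let $y,x,q$ satisfy their differential equations in (2.3) and (3.2), and let $e=R_2u+B_2^\top q$. Then the differential equation for $p$ is equivalent to*

$$-d\psi=\big(\hat A\psi+C\Lambda\zeta+\Delta z+\Sigma_3B_2R_2^{-1}e\big)dt-\zeta\,dW. \tag{4.4}$$

*Proof.* The diffusion coefficient of $\Sigma_1x+\Sigma_2q+\Sigma_3y$ is $\zeta-k$, by (4.3). Add $-Ap+N_1q-Ck$ to its drift, and substitute (4.3) and $-B_2u=N_2q-B_2R_2^{-1}e$. The coefficients of $x,q,y$ are the three left-hand sides in (4.1), so they vanish. What remains is $-\hat A\psi-C\Lambda\zeta-\Delta z-\Sigma_3B_2R_2^{-1}e$. ∎

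After the same substitutions, $(y,x,q)$ solves a linear SDE with bounded coefficients and inputs $(z,\psi,\zeta,e)$. We call it the *forward system*. If (4.1) is solved on $[0,T]$, the initial condition for $q$ becomes

$$\big(I+G_1\Sigma_2(0)\big)q(0)=\big[G_2-G_1\Sigma_1(0)G_1-G_1\Sigma_3(0)\big]y_0+G_1\psi(0). \tag{4.5}$$

We use the following conditions only where they are stated.

**(L3)** $B_2$ has rank $n$ a.e. In addition, $G_1>0$, or $Q_1>0$ a.e., or $S_1>0$ a.e.

**(L4)** System (4.1) has a solution on $[0,T]$, and $I+G_1\Sigma_2(0)$ is invertible.

A *homogeneous solution on $[0,t]$* is a square integrable solution of (3.2) on that interval with $y=z=0$. It satisfies $q(0)=G_1p(0)$, and no condition is imposed at $t$. By Lemma 3.1, it is a bounded linear function of $p(t)$.

**Lemma 4.2.** *Assume (L3). Let $0<t<T$, let (4.1) have a solution on $[t,T]$, and suppose that $\Delta$ is not a.e. zero there. Suppose also that all homogeneous solutions on $[0,t]$ satisfy*

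$$\|p(t)\|\le K\big(\|p(t)+\Sigma_2(t)q(t)\|+\|B_2^\top q\,\mathbf 1_{[0,t]}\|\big). \tag{4.6}$$

*Then $\rho_0>1$.*

*Proof. Step 1: choice of the input.* On $[t,T]$, let

$$d\Psi=\hat A^\top\Psi\,ds+(C\Lambda)^\top\Psi\,dW,\qquad \Psi(t)=I.$$

This process is invertible and independent of $\mathcal F_t$. Hence $\mathcal G=\mathbb E\int_t^T\Psi^\top\Delta\Delta^\top\Psi\,ds$ is nonzero. Fix $\alpha\in\mathbb R^n$ with $\beta=\mathcal G\alpha\ne0$.

We choose a scalar $\chi\in L^2(\mathcal F_t)$ such that no homogeneous solution has both $q=0$ and $p(t)=\chi\beta$. If $q=0$, then $Q_1p=0$, $S_1k=0$ and $G_1p(0)=0$. We consider the three cases in (L3).

- If $Q_1>0$, then $p=0$. Take $\chi=1$.
- If $S_1>0$, then $k=0$ and $p$ is deterministic. Take $\chi=W(t)$.
- If $G_1>0$, then $0=p(0)=\mathbb E[\Theta(t)^\top p(t)]$, where $d\Theta=A^\top\Theta\,ds+C^\top\Theta\,dW$ and $\Theta(0)=I$. Since $\Theta(t)$ is invertible, some component of $\Theta(t)^\top\beta$ is a nonzero random variable. Take it as $\chi$. The corresponding component of $p(0)$ would be $\mathbb E\chi^2>0$.

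Now fix $z=\chi\Delta^\top\Psi\alpha\,\mathbf 1_{(t,T]}$, which lies in $\mathbb H^n$ by independence. Consider all plays $(0,z,u)$ with $u=0$ on $[0,t]$. On that interval $y=x=0$, the adjoint is a homogeneous solution, and $e=B_2^\top q$. On $[t,T]$, equation (4.4) holds with $\psi(T)=0$. Itô's formula for $\Psi^\top\psi$ gives

$$p(t)+\Sigma_2(t)q(t)=\psi(t)=\chi\beta+\mathbb E\Big[\int_t^T\Psi^\top\Sigma_3B_2R_2^{-1}e\,ds\,\Big|\,\mathcal F_t\Big]. \tag{4.7}$$

The last term has norm at most $K\|e\|$.

*Step 2: the residual stays away from zero.* Suppose that $e_j\to0$ along a sequence of these plays. Apply (4.6) to differences and use (4.7). This shows that $p_j(t)$ is a Cauchy sequence. By Lemma 3.1, the adjoints converge on $[0,t]$ to a homogeneous solution with $B_2^\top q=0$. Then $q=0$ by (L3), and $p(t)=\chi\beta$ by (4.7). This contradicts the choice of $\chi$. Hence $\|e\|\ge K^{-1}$ for all these plays.

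*Step 3: large controls do not help.* The BSDE estimate for (4.4) bounds $(\psi,\zeta)$ on $[t,T]$ by $K(1+\|e\|)$. By (4.6), (4.7) and Lemma 3.1, the same bound holds for $q(t)$. The forward system starts at time $t$ from $(0,0,q(t))$, so the bound holds for $q$ on $[t,T]$. Thus $\|u\|\le K(1+\|e\|)$.

Combining this with Step 2 and Lemma 3.2, we obtain constants independent of $u$ such that

$$0<J\le K_1(1+\|u\|^2)\le K_2\|e\|^2\le K_3(J-V).$$

We may assume $K_3>1$. By Lemma 3.3, every feedback of finite ratio without statistics has an outcome among these plays. Therefore $\rho_0\ge K_3/(K_3-1)>1$. ∎

**Theorem 4.1.** *Assume (L4).*

*(i) If $\Delta=0$ a.e., there is a linear feedback without statistics whose only outcome for each $\xi$ is the optimal play.*

*(ii) If (L3) holds and $\Delta$ is not a.e. zero, then $\rho_0>1$.*

*Proof.* (i) Given $(y_0,z)$, solve the forward system with $\psi=\zeta=e=0$, starting from $y_0$, $x(0)=G_1y_0$ and (4.5). Define the rule by

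$$(y_0,z)\ \longrightarrow\ (y,x,q)\ \longrightarrow\ u=-R_2^{-1}B_2^\top q.$$

It is nonanticipative, by uniqueness for the stopped SDE. Since $\Delta=0$, the pair $(\psi,\zeta)=(0,0)$ solves (4.4). By Lemma 4.1, formula (4.3) then gives the solution of (3.2). Every outcome therefore has zero residual and is optimal. Conversely, for an optimal play, (4.4) and $\psi(T)=0$ force $\psi=\zeta=0$. So that play is an outcome.

(ii) Choose $t>0$ such that $\Delta$ is not a.e. zero on $[t,T]$. We verify (4.6). For a homogeneous solution, apply Lemma 4.1 on $[0,t]$ with $y=x=z=u=0$ and $e=B_2^\top q$. The BSDE estimate bounds $(\psi,\zeta)$ by the right-hand side of (4.6). By (4.5) and the forward system, the same is true of $q(t)$, and hence of $p(t)=\psi(t)-\Sigma_2(t)q(t)$. Lemma 4.2 applies. ∎

### 4.2 Scalar states

**Theorem 4.2.** *Let $n=1$. Then (L4) holds. The functions $\Sigma_i$ and $\Xi=\Sigma_2\Sigma_3-\Sigma_1$ are nonnegative and do not depend on $S_2$.*

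*(i) Under (L3), $\rho_0=1$ if and only if $C(\Xi S_1-\Sigma_2S_2)=0$ a.e.*

*(ii) For constant coefficients, with or without (L3), $\rho_0=1$ if and only if*

$$C\,N_1N_2\,(G_1+Q_1+S_1)\,(S_2+S_1Q_2)=0. \tag{4.8}$$

*Proof.* Regard $\hat A$ and $\Lambda$ as given along the local solution. In reversed time, (4.1) is then a linear system with nonnegative off-diagonal coefficients, nonnegative source and zero initial value. Hence $\Sigma_i\ge0$. It follows that $\hat A\le A$ and $0<\Lambda\le1$, so Gronwall's inequality bounds the solution and extends it to $[0,T]$. Also $1+G_1\Sigma_2(0)\ge1$. This proves (L4).

The weight $S_2$ does not occur in (4.1). Direct computation gives

$$-\dot\Xi=(2\hat A+C^2\Lambda)\Xi+Q_2\Sigma_2^2+N_2\Sigma_3^2,\qquad \Xi(T)=0,\qquad \Delta=C\Lambda(\Xi S_1-\Sigma_2S_2).$$

So $\Xi\ge0$, and (i) follows from Theorem 4.1.

For (ii), first suppose that (4.8) holds.

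- If $N_2=0$, the rule $u=0$ is optimal.
- If $G_1=Q_1=S_1=0$, the equation for $q$ does not involve $(p,k)$. Then $u=-R_2^{-1}B_2^\top q$ is an optimal feedback.
- In the remaining cases $\Delta=0$. This is clear if $C=0$ or $S_1=S_2=0$. If $N_1=0$, all the $\Sigma_i$ vanish. If $S_2=Q_2=0$, then $\Sigma_1=\Sigma_3=\Xi=0$.

If (4.8) fails, then (L3) holds. With $s=T-t$, we have

$$\Sigma_2=N_1s+O(s^2),\qquad \Xi=\tfrac13Q_2N_1^2s^3+O(s^4).$$

Thus $\Delta$ has exact order $s$ if $S_2>0$, and exact order $s^3$ otherwise. Theorem 4.1 gives $\rho_0>1$. ∎

**Remark 4.1.** Fix all the data of a scalar game except $S_2$, and assume (L3). At almost every time with $C\Sigma_2\ne0$, price one forces the single value $S_2=\Xi S_1/\Sigma_2$.

### 4.3 The role of the coefficient $C$

**Theorem 4.3.** *Let $n$ and $T$ be arbitrary.*

*(i) If $C=0$, then $\rho_0=1$.*

*(ii) If the coefficients are constant, (L3) holds and $CN_1S_2\ne0$, then $\rho_0>1$.*

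*In particular, for constant coefficients with (L3), $\operatorname{rank}B_1=n$ and $S_2>0$, we have $\rho_0=1$ if and only if $C=0$.*

*Proof.* (ii) The local solution of (4.1) satisfies $\Sigma_2=(T-t)N_1+O((T-t)^2)$ and $\Sigma_1,\Sigma_3=O((T-t)^2)$. Hence

$$\Delta(t)=-(T-t)CN_1S_2+O((T-t)^2).$$

By Lemma 3.1, homogeneous solutions satisfy $\|q(t)\|\le K\|p(t)\|$ uniformly in $t$. Since $\Sigma_2(t)\to0$, inequality (4.6) holds for $t$ close to $T$. Apply Lemma 4.2.

(i) *Step 1: deterministic games.* For $s\in[0,T)$, consider the deterministic game on $[s,T]$ obtained by deleting $z$ and replacing $G_i$ by $S_i(s)$. Let the additional index $s=0-$ denote the deterministic game on $[0,T]$ with the original $G_i$. Lemmas 3.1 and 3.2 hold for these games with the same proofs, uniformly in $s$.

For a terminal value $\eta\in\mathbb R^n$ and $\varepsilon\in[0,1]$, let the leader use $1-\varepsilon$ times his optimal control. Write the resulting $y,x,u$ as

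$$Y^\varepsilon(t,s)\eta,\qquad X^\varepsilon(t,s)\eta,\qquad U^\varepsilon(t,s)\eta,$$

and the cost as $j_s^\varepsilon(\eta)$. These matrices are affine in $\varepsilon$ and uniformly bounded. They are measurable in $s$, since they come from uniquely solvable linear boundary value problems with measurable data.

The change from $\varepsilon=0$ is a null play whose control is $-\varepsilon$ times the optimal one. Optimality and (3.1) therefore give

$$j_s^\varepsilon(\eta)\le(1+K\varepsilon^2)\,j_s^0(\eta). \tag{4.9}$$

*Step 2: invertibility.* Put $Z^\varepsilon(s)=Y^\varepsilon(s,s)$, and $Z^\varepsilon(0-)=Y^\varepsilon(0,0-)$. When $\varepsilon=1$ the leader is inactive, and solving (2.3) forward gives $|\eta|\le K|Z^1(s)\eta|$. Thus $|\det Z^1(s)|$ is uniformly positive.

The function $\varepsilon\mapsto\det Z^\varepsilon(s)$ is a polynomial of degree at most $n$. Fix $\varepsilon_0\in(0,1)$, and let $\varepsilon(s)$ be the first of the nodes $j\varepsilon_0/n$, $0\le j\le n$, at which its modulus is largest. By Lagrange interpolation, this modulus is uniformly positive in $s$. Drop the superscript for this choice. Then $Z(s)^{-1}$ is bounded.

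*Step 3: superposition.* For $\xi=\mathbb E\xi+\int_0^T\eta(s)\,dW(s)$, define

$$y(t)=Y(t,0-)\mathbb E\xi+\int_0^tY(t,s)\eta(s)\,dW(s),$$

and define $x,u$ in the same way. Note that $X(s,s)=S_1(s)Z(s)$. By the stochastic Fubini theorem, these processes solve (2.3) with

$$y_0=Z(0-)\mathbb E\xi,\qquad z(s)=Z(s)\eta(s),\qquad y(T)=\xi.$$

By Itô's isometry, their cost is

$$j_{0-}(\mathbb E\xi)+\mathbb E\int_0^Tj_s(\eta(s))\,ds. \tag{4.10}$$

The same construction applies with $\varepsilon\equiv0$. Superposing the deterministic adjoints as well then solves (3.2) with $e=0$. Indeed, their initial conditions $q(s)=S_2(s)y(s)+S_1(s)p(s)$ produce the required diffusion coefficient $S_2z+S_1k$. Thus (4.10) equals $V(\xi)$ when $\varepsilon\equiv0$. By (4.9), our plays cost at most $(1+K\varepsilon_0^2)V(\xi)$.

Finally, $(\mathbb E\xi,\eta)\mapsto(y_0,z)$ is a bijection. Our plays are therefore exactly the outcomes of the nonanticipative rule

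$$u(t)=U(t,0-)Z(0-)^{-1}y_0+\int_0^tU(t,s)Z(s)^{-1}z(s)\,dW(s).$$

Letting $\varepsilon_0\to0$ gives $\rho_0=1$. ∎

Part (i) identifies the infimum. It does not assert that the infimum is attained when (L4) fails.

## 5 Application in finance

We return to the consumption problem of [9, Section 5], in the minimization form in which it is solved there. Two agents share a fund with wealth $y$ that must deliver $\xi$ at time $T$. The interest rate $r$ and the market price of risk $\theta$ are bounded and deterministic. The process $z$ is the stock position multiplied by its volatility. With consumption rates $c_1,c_2$,

$$-dy=(-ry-\theta z+c_1+B_2c_2)\,dt-z\,dW,\qquad y(T)=\xi,$$

where $B_2$ indicates when the leader can consume. We allow the leader to penalize portfolio risk with a bounded weight $S\ge0$:

$$J_1=G_1y(0)^2+\mathbb E\int_0^TR_1c_1^2\,dt,\qquad J_2=G_2y(0)^2+\mathbb E\int_0^T\big(R_2c_2^2+Sz^2\big)dt.$$

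The example in [9] has $B_2=1$ and $S=0$. As in Definition 2.1, $\xi$ ranges over all square integrable claims. A feedback describes a leader who sees the market and the accounts but is not told the claim.

Let $\Gamma$ be the deflator, with $d\Gamma=-\Gamma(r\,dt+\theta\,dW)$ and $\Gamma(0)=1$. Put

$$\gamma(t)=\mathbb E\Gamma(t)^2=\exp\int_0^t(\theta^2-2r)\,ds,\qquad F(t)=\int_t^T\frac{\gamma}{R_1}\,ds.$$

**Proposition 5.1.** *If $S=0$, then $\rho_0=1$. For $G_1>0$, the following also hold.*

*(i) If $B_2=1$, then $\rho_0=1$ if and only if $\theta S=0$ a.e.*

*(ii) Let $0<t_0<T$, $B_2=\mathbf 1_{[0,t_0]}$ and $S=0$ on $[0,t_0]$. With $I_0=\int_0^{t_0}\gamma/R_2\,dt$,*

$$\rho_0=1+\frac{G_1^2I_0}{G_2I_0+(1+G_1F(0))^2}\int_{t_0}^T\frac{S\theta^2F^2}{\gamma}\,dt,\qquad \rho_1=1. \tag{5.1}$$

*Proof.* If $S=0$, then $D=0$ and Theorem 3.1 applies. In case (i), $S_1=0$ and $\Sigma_2>0$ on $[0,T)$, so Theorem 4.2(i) gives the claim.

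For (ii), consider the null play $\nu$ with control $v$ and initial wealth $y_0$. Here $x=G_1y_0\Gamma$. Itô's formula for $\Gamma y$ gives

$$(1+G_1F(0))\,y_0=\mathbb E\int_0^{t_0}\Gamma v\,dt.$$

For $t>t_0$ it also gives $y=-G_1y_0\Gamma F/\gamma$, and hence $z=-\theta y$. Therefore

$$\|D\nu\|^2=G_1^2y_0^2\int_{t_0}^T\frac{S\theta^2F^2}{\gamma}\,dt,\qquad J^\circ(\nu)\ge y_0^2\Big[G_2+\frac{(1+G_1F(0))^2}{I_0}\Big].$$

Equality holds when $v$ is proportional to $B_2\Gamma/R_2$, which determines $\lambda_1$. Moreover $\lambda_2=0$, since $D\nu=0$ whenever $y_0=0$. Apply Theorem 3.1. ∎

For example, fix $t_0$ and take $r$, $\theta\ne0$ and $R_2$ constant. Let $S$ be a positive constant after $t_0$, and let $R_1(t)=\mathrm e^{-\delta t}$ with $\delta>2r-\theta^2>0$. Then $F(0)\to\infty$ as $T\to\infty$, and $F(t)/F(0)$ stays bounded away from zero for $t\le T-1$. By (5.1), $\rho_0$ has exact order $\mathrm e^{(2r-\theta^2)T}$. Disclosing one linear statistic of the claim removes the whole loss.

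## 6 Concluding Remarks

In the LQ Stackelberg game of BSDEs, the history of the state always suffices for the follower. It generally does not suffice for the leader, so the dependence on $\xi$ in the representation of [9] cannot in general be removed, even approximately or by nonlinear rules. Among games with constant coefficients, control matrices of full row rank and positive definite weights, the price is one precisely when $C=0$. No constant bounds the price over all games, and finitely many linear statistics need not reduce it.

We have not obtained a formula for the price of a general game, nor a criterion for time-dependent matrix coefficients when (L4) fails. It also remains open whether an absolute constant bounds the price of scalar games with constant coefficients.
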